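\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled,noline,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\title{Adaptive BSTs with Fixed Restructuring Cost:\\ Short Proofs of Offline and Online Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive binary search tree on $n$ keys serves requests from its root, or between pairs of keys, and may be rebuilt at a fixed cost $C$. Shiran (2025) bounded the offline cost and the deterministic competitive ratio in both settings. We give short proofs that rest on counting the nodes of a binary tree by depth.

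For $1\le C\le n$ and long sequences, the worst-case offline cost per request is at least $\log_2 C-2$ in both models. It is at most $\log_2(C+2)$ for single-source requests and $2\log_2(C+2)+1$ for all-to-all requests. Both lower bounds come from one observation: over $\lceil C\rceil$ requests, joining two trees under a new root costs no more than switching between them. Online, we show that the best deterministic all-to-all competitive ratio is $2\log_2 n-O(\log\log n)$.

Our results imply five of Shiran's six bounds. The sixth, a single-source lower bound of $\log_2 C$ per request, is false as printed. The bound $\log_2C-2$ replaces it, and the constant $2$ is best possible.
\end{abstract}

\section{Introduction}

A binary search tree (BST) can shorten its search paths by changing shape as the requests change. Splay trees~\cite{ST} do this for searches from the root, and SplayNet~\cite{SplayNet} does it for communication between pairs of nodes. Both pay for each rotation. In a reconfigurable network it is natural to charge one fixed price for any change, however large. This is the \emph{matching model}, studied for BSTs by Avin~\cite{Avin} and for bounded-degree networks by Feder et al.~\cite{Feder}.

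Shiran~\cite{Shiran} studied BSTs with such a price $C=C(n)$, under single-source and all-to-all requests. The main result of that paper consists of an offline upper bound, an offline lower bound and an online lower bound for each model. Its offline proofs use Mehlhorn's two entropy bounds~\cite{Mehlhorn}, entropy estimates for subsequences, a Lagrange-multiplier optimization over the times between changes, and a rotation argument about optimal trees. Its all-to-all online proof builds a non-crossing matching greedily and embeds it in a BST by induction. We know of no other proofs of these bounds.

\textbf{In this note}, we prove the following theorem without those tools. Logarithms are binary unless a base is shown, and $\OPT$ is the optimal offline cost with a freely chosen first tree.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $0<C\le n$.
\begin{itemize}
\item \textbf{Offline upper bounds.} For every sequence of $m$ requests, $\OPT$ is at most
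\[
m\log(C+2)\ \ \text{(single-source)},\qquad m\bigl(2\log(C+2)+1\bigr)\ \ \text{(all-to-all)}.
\]
\item \textbf{Offline lower bounds.} Let $C\ge1$ and $u_t=(t\bmod n)+1$. The single-source sequence $(u_t)_{t=1}^m$ and the all-to-all sequence $((1,u_t))_{t=1}^m$ both satisfy
\[
\OPT\ge(m-C)\,L(C),\qquad\text{where } L(x)=\max\bigl\{\log x-2,\ \tfrac12\log_3x\bigr\}.
\]
\item \textbf{Online lower bounds.} Let $h\ge1$ be any integer with $h2^h\le n$. Every deterministic online algorithm has competitive ratio at least
\[
\frac{\lfloor\log n\rfloor}{\log(C+2)}\ \ \text{(single-source)},\qquad h\ \ \text{(all-to-all)}.
\]
\end{itemize}
\end{theorem}

Table~\ref{tab} shows where each bound of~\cite{Shiran} is treated. We do not prove the starred bound, because it is false (Remark~\ref{rem:false}). The argument in~\cite{Shiran} carries a factor $0.31$ in its equation~(2) and drops it in the last step. We recover the bound with that factor, and also obtain leading constant~$1$ with the best possible additive loss. The offline lower bounds of~\cite{Shiran} are meant for large $m$, as assumed in the proof of its Lemma~3.4; we give explicit thresholds. The framework for describing online algorithms in~\cite[Section~4.1]{Shiran} is independent of the six bounds, and we do not revisit it.

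\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Bound & Model & Statement in~\cite{Shiran} & Here\\
\midrule
offline upper & single-source & Lemma 3.1: $2m\log(C+2.2)$ & Lemma~\ref{lem:up1}\\
offline lower & single-source & Lemma 3.2: $m\log C$ $(\star)$ & Lemma~\ref{lem:low1}\\
offline upper & all-to-all & Lemma 3.5: $4m(\log C+3.9)$ & Lemma~\ref{lem:up2}\\
offline lower & all-to-all & Lemma 3.6: $\frac14m\log C$ & Lemma~\ref{lem:low2}\\
online lower & single-source & Lemma 4.2: $\log n/(2\log(C+2.2))$ & Lemma~\ref{lem:on1}\\
online lower & all-to-all & Lemma 4.5: $\frac14\log n$ & Lemma~\ref{lem:on2}\\
\bottomrule
\end{tabular}
\caption{The six bounds of~\cite{Shiran}.}\label{tab}
\end{table}

Several ideas are taken from~\cite{Shiran}: rebuilding once per block of about $C$ requests, the cyclic sequences, re-rooting a tree at a source, and the adversaries that request a deepest key or repeat a distant pair until the tree changes. The minimum path length of a binary tree is classical~\cite{Knuth}. Our main new step is the merging argument of Lemma~\ref{lem:merge}, which reduces both offline lower bounds to that classical quantity. In addition, ordinary balanced trees suffice for the upper bounds, and fixed intervals of keys let the online adversary's offline solution be a path.

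\section{Models and definitions}

The keys are $V=\{1,\dots,n\}$, with $n\ge2$. An algorithm serves requests $\sigma=(\sigma_t)_{t=1}^m$ in order, using a BST on $V$. After any request it may switch to any other BST on $V$ at cost $C$, where $0<C\le n$. A \emph{stage} is a maximal run of requests served by the same tree. The total cost is the routing cost plus $C$ for each switch.

\subsection{Single-source model}

A request is a key, and its routing cost is its depth, counted in edges. By a \emph{binary tree} we mean any rooted tree with at most two children per node; no search order is required.

\begin{proposition}\label{prop:basic}
\leavevmode
\begin{enumerate}[(a)]
\item Among any $i$ distinct nodes of a binary tree, one has depth at least $\lfloor\log i\rfloor$.
\item A BST on a subset of $V$ extends to a BST on $V$ that keeps its root and edges. In particular, any set of fewer than $2^h$ keys can be placed at depth at most $h-1$.
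\end{enumerate}
\end{proposition}
\begin{proof}
(a) At most $2^j-1$ nodes have depth less than $j$. (b) Insert the missing keys one at a time as leaves. For the last claim, start from the BST that splits the set recursively at medians.
\end{proof}

\subsection{All-to-all model}

A request is a pair of keys, and its routing cost is the distance between them. The next observation appears in the proof of~\cite[Lemma~4.3]{Shiran}.

\begin{proposition}\label{prop:reroot}
Delete the left subtree of a key $s$ from a BST, and root what remains at $s$. The result is a binary tree in which every key $v\ge s$ appears, at depth equal to its original distance from $s$.
\end{proposition}
\begin{proof}
Only keys smaller than $s$ are deleted. What remains is connected, $s$ has at most two neighbors in it, and every other node has at most three.
\end{proof}

\subsection{Competitive ratio}

An offline algorithm knows $\sigma$ and, as in~\cite[Section~3]{Shiran}, chooses its first tree. An online algorithm chooses each tree knowing only the requests already served.

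\begin{definition}
The \emph{competitive ratio} of $\ALG$ is the infimum of those $\rho\ge0$ for which some constant $\beta$ satisfies $\ALG(\sigma)\le\rho\,\OPT(\sigma)+\beta$ for all $\sigma$.
\end{definition}

To prove a lower bound $r$, it suffices to find sequences on which $\ALG$ is unbounded and $\ALG\ge r\,\OPT$. Such a bound also holds for the definition in~\cite{Shiran}, which takes $\beta=0$. Prescribing the first tree raises $\OPT$ by at most $n+C$, since one can serve the first request and then switch. It therefore does not affect any of our lower bounds.

\section{Analysis of offline algorithms}

For each model we prove the upper bound and then the lower bound. We use the convexity inequality
\begin{equation}\label{eq:chord}
2^x\le1+x\qquad(0\le x\le1).
\end{equation}

\subsection{Single-source model}

\begin{algorithm}[ht]
\caption{One balanced tree per block}\label{alg}
Set $h=\lfloor\log(C+2)\rfloor$ and $b=2^h-1$\;
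Cut $\sigma$ into blocks of $b$ requests, the last possibly shorter\;
Serve each block with a balanced BST on the keys occurring in it, extended to $V$\;
\end{algorithm}

\begin{lemma}\label{lem:up1}
Algorithm~\ref{alg} serves any $m$ single-source requests at cost at most $m\log(C+2)$.
\end{lemma}
\begin{proof}
Write $\log(C+2)=h+f$ with $0\le f<1$. By Proposition~\ref{prop:basic}(b), each request costs at most $h-1$. There are at most $m/b$ switches. Since $C<2b$, their cost per request is at most
\begin{equation}\label{eq:switch}
\frac Cb\le\frac{C+2}{b+1}=2^f\le1+f.
\end{equation}
The total is at most $m(h+f)$.
\end{proof}

For the lower bound, put $P(w)=\sum_{i=1}^w\lfloor\log i\rfloor$. By Proposition~\ref{prop:basic}(a), the $i$th shallowest of $w$ distinct nodes in a binary tree has depth at least $\lfloor\log i\rfloor$, so their depths sum to at least $P(w)$. Over a short run of requests, switching trees cannot beat this bound.

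\begin{lemma}[Merging]\label{lem:merge}
Serving $w\le C+1$ distinct keys from the roots of binary trees, with a charge of $C$ per switch, costs at least $P(w)$.
\end{lemma}
\begin{proof}
For each stage, take a separate copy of its tree and mark the nodes requested in that stage. There are $w$ marked nodes, and their depths sum to the routing cost.

While at least two trees remain, hang two of them under a new root and move one of their marks to that root. The other marks descend by at most one level each, so the sum of depths grows by at most $w-1\le C$. There is one such merge per switch. We end with $w$ distinct marked nodes in a single binary tree, whose depths sum to at most the total cost. That sum is at least $P(w)$.
\end{proof}

It remains to apply two standard estimates.

\begin{lemma}\label{lem:P}
For every integer $w\ge1$, we have $P(w)\ge wL(w)$.
\end{lemma}
\begin{proof}
Write $\log w=h+f$ with $h$ an integer and $0\le f<1$. By~\eqref{eq:chord},
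\[
P(w)=\sum_{j=1}^h(w-2^j+1)\ge hw-2^{h+1}=w\bigl(h-2^{1-f}\bigr)\ge w(\log w-2).
\]
Next, if $j=\lfloor\log i\rfloor$, then $i\le2^{j+1}-1\le3^j$. Hence
\[
P(w)\ge\sum_{i=1}^w\log_3i=\frac12\sum_{i=1}^w\log_3\bigl(i(w+1-i)\bigr)\ge\frac w2\log_3w.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:low1}
If $C\ge1$, the sequence $(u_t)_{t=1}^m$ has $\OPT\ge(m-C)L(C)$.
\end{lemma}
\begin{proof}
Cut the sequence into windows of $w=\lceil C\rceil$ requests, discarding at most $w-1\le C$ requests at the end. Since $w\le n$, the keys within a window are distinct. By Lemmas~\ref{lem:merge} and~\ref{lem:P}, the routing and switches inside each window cost at least $wL(w)\ge wL(C)\ge0$. Sum over the windows.
\end{proof}

Since $L(C)\ge\frac12\log_3C\ge0.315\log C$, this gives $\OPT\ge0.31\,m\log C$ for $m\ge64C$.

\begin{remark}[The loss of $2$ is necessary]\label{rem:false}
Let $C=n=2^h-1$ with $h\ge3$, and keep the perfect BST throughout. Every request costs at most $h-1<\log C$, so no nonempty sequence forces cost $m\log C$. This refutes~\cite[Lemma~3.2]{Shiran} as printed. On whole cycles of $(u_t)$, the cost per request is
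\[
P(n)/n=h-2+h/n=\log C-2+o(1)\qquad(h\to\infty),
\]
so the constant $2$ in Lemma~\ref{lem:low1} cannot be lowered. Counting depth in nodes would not rescue the printed lemma, since $h-1+h/n<\log C$ as well.
\end{remark}

\subsection{All-to-all model}

\begin{lemma}\label{lem:up2}
Algorithm~\ref{alg} serves any $m$ all-to-all requests at cost at most $m(2\log(C+2)+1)$.
\end{lemma}
\begin{proof}
Take $h,b,f$ as in Lemma~\ref{lem:up1}. A block involves at most $2b<2^{h+1}$ keys, so all of them have depth at most $h$, and each request costs at most $2h$. By~\eqref{eq:switch}, the total is at most $m(2h+1+f)$.
\end{proof}

For $C\ge\frac18$ we have $C+2\le17C$, so this is at most $m(2\log C+9.2)\le4m(\log C+3.9)$, the bound of~\cite[Lemma~3.5]{Shiran}.\footnote{That lemma implicitly bounds $C$ from below, since its bound is negative at $C=\frac1{16}$. The summaries in~\cite{Shiran} print it as $4m\log C+3.9$, which fails at $C=1$; we use the form in the lemma.}

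\begin{lemma}\label{lem:low2}
If $C\ge1$, the sequence $((1,u_t))_{t=1}^m$ has $\OPT\ge(m-C)L(C)$.
\end{lemma}
\begin{proof}
Root every tree at key $1$, which has no left subtree. By Proposition~\ref{prop:reroot}, these are binary trees, and $(1,u_t)$ costs the depth of $u_t$. Lemma~\ref{lem:merge} does not use the search order, so the proof of Lemma~\ref{lem:low1} applies unchanged.
\end{proof}

For $m\ge5C$ this gives $\OPT\ge\frac45\cdot0.315\,m\log C\ge\frac14m\log C$. Some condition on $m$ is needed, since a lone request can be served at cost at most~$1$.

\section{Analysis of online algorithms}

Fix a deterministic online algorithm $\ALG$. An adversary can simulate it, and so knows its tree before each request.

\subsection{Single-source model}

Here we keep the adversary of~\cite[Lemma~4.2]{Shiran} and use the new upper bound.

\begin{lemma}\label{lem:on1}
The single-source competitive ratio of $\ALG$ is at least
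\[
\frac{\lfloor\log n\rfloor}{\log(C+2)}\ge\frac{\log n}{2\log(C+2.2)}.
\]
\end{lemma}
\begin{proof}
Always request a deepest key. Then $\ALG\ge m\lfloor\log n\rfloor\ge\frac12m\log n$ by Proposition~\ref{prop:basic}(a), while $\OPT\le m\log(C+2)$ by Lemma~\ref{lem:up1}.
\end{proof}

\subsection{All-to-all model}

\begin{lemma}\label{lem:on2}
If $h\ge1$ is an integer with $h2^h\le n$, the all-to-all competitive ratio of $\ALG$ is at least $h$.
\end{lemma}
\begin{proof}
Fix disjoint intervals $B_0,\dots,B_{h-1}$ of $2^h$ keys each, and number the stages of $\ALG$ from $0$. In stage $i$, let $s$ be the least key of $B_{i\bmod h}$. By Propositions~\ref{prop:reroot} and~\ref{prop:basic}(a), some key $v$ of this interval is at distance at least $h$ from $s$. Request $(s,v)$ until $\ALG$ switches trees. Stop after $m$ requests in all. If they form $k+1$ stages, then
\[
\ALG\ge hm+kC.
\]

Offline, group the stages into rounds of $h$ consecutive stages, the last possibly shorter. The pairs of one round lie in different intervals, so when their endpoints are sorted, the two keys of each pair are consecutive. Link the sorted endpoints into a path of right children, and extend this BST to $V$ by Proposition~\ref{prop:basic}(b). Every request of the round now costs~$1$. Switching only between rounds gives
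\[
\OPT\le m+\lfloor k/h\rfloor C\le\ALG/h.
\]
As $m$ is arbitrary, the lemma follows.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. To obtain a ratio greater than $\frac14\log n$ for every $n\ge2$, take $h=\lfloor\frac14\log n\rfloor+1$. If $h=1$, then $h2^h=2\le n$. Otherwise $h2^h\le4^h\le16^{h-1}\le n$.

\begin{remark}[The optimal leading constant]
Choosing both endpoints freely gains a factor of two. Any $2^{h+1}$ keys of a BST, with $h\ge1$, include two at distance at least $2h$. Otherwise the smallest subtree connecting them has diameter at most $2h-1$. Cutting an edge at its center then leaves two binary trees of height at most $h-1$, which together have at most $2^{h+1}-2$ nodes, a contradiction.

If $h2^{h+2}\le n$, run the proof of Lemma~\ref{lem:on2} with $2h$ intervals of $2^{h+1}$ keys and rounds of $2h$ stages, always requesting a farthest pair of the current interval. It gives ratio at least $2h$, and for large $n$ we may take $h=\lfloor\log n-\log\log n\rfloor-2$. Conversely, a fixed balanced tree has ratio at most $2\log n$, because each request between distinct keys costs $\OPT$ at least~$1$. The best deterministic ratio is therefore $2\log n-O(\log\log n)$, uniformly in $C$.
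\end{remark}

\section{Conclusion}

Three constructions account for the bounds above: a balanced tree for each block of requests, a merged tree for each window, and a path for each round. For $1\le C\le n$ and long sequences, they determine the worst-case offline cost per request up to an additive constant in the single-source model. In the all-to-all model they determine the leading term of the deterministic competitive ratio, but leave a factor of two between the leading terms of the offline bounds.

\end{document}
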